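\documentclass[review]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{frontmatter}
\title{The limit of boundary shape gradients of Laplace eigenvalues on voxel meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The shape gradient of a Laplace eigenvalue can be computed from a boundary integral or from a volume integral. We ask what the two formulas converge to when the domain is replaced by a union of pixels or voxels. We consider linear elements on the standard uniform triangulation and multilinear elements, for $C^3$ domains in two and three dimensions whose normal is almost nowhere parallel to an integer vector. The volume formula is consistent. The boundary formula also converges, for Dirichlet and Neumann conditions, but its limit contains a direction-dependent vector determined by a half-space problem. For every such domain and every simple Dirichlet eigenvalue this limit is wrong: it is nonzero for some tangential velocity field. For linear elements we express the Dirichlet limit through a one-dimensional random walk and give a corrected boundary formula that is consistent. For a simple Neumann eigenvalue and linear elements in the plane, the boundary formula is consistent if and only if the eigenfunction is locally constant on the boundary.
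\end{abstract}
\end{frontmatter}

\section{Introduction}
Gradient methods for eigenvalue optimization need the derivative of an eigenvalue with respect to the domain \cite{DZ,Henrot}. On a smooth domain this derivative has two equivalent expressions, a volume integral and Hadamard's boundary integral. The second depends only on the normal component of the velocity, as the structure theorem requires. The equivalence is lost once a finite element eigenfunction is inserted.

The two discrete formulas have been compared in terms of their rates of convergence. Hiptmair et al.\ \cite{HPS} obtained a higher rate for the volume formula in elliptic source problems. Zhu and Hu \cite{ZH} carried the comparison over to Laplace eigenvalues. For smooth Dirichlet eigenfunctions they report second order for the volume formula and almost first order for the boundary formula, and in the Neumann case they observe second order for both. Gong and Zhu \cite{GZ} explained the Neumann behaviour for source problems and improved the Dirichlet formula by a variational normal derivative. These results concern fitted meshes. In \cite[Remark 3.1]{ZH} the geometric error is assumed to be negligible, on the grounds that one can use isoparametric elements or a fine mesh at the boundary. For unfitted methods that integrate over cut elements, discrete shape derivatives are studied in \cite{Berggren,GG}.

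The simplest way to mesh a shape given by an image or a level set function is to keep those cells of a Cartesian grid whose centres lie inside it. Staircase boundaries are known to disturb the fields next to them. Stahl et al.\ \cite{SCL} observed this for wall shear stresses, and H\"aggblad and Runborg \cite{HR} found evanescent waves of order one in the Yee scheme. Kennedy and Lawler \cite{KL} conjectured that a factor depending on the direction of the boundary survives in the scaling limit of the self-avoiding walk. Feldman and Smart \cite{FS} derived the limit of a lattice free boundary problem from discrete harmonic functions on half-spaces. We know of no result that identifies the limit of a boundary shape gradient on such meshes.

In this paper, we determine that limit for linear and multilinear elements, on $C^3$ domains whose normal is almost nowhere parallel to an integer vector. There are two reasons to expect the exact derivative. The eigenfunctions converge in $H^1$. Moreover, although the perimeter of a staircase has the wrong limit, its vector surface element has the right one, and only the latter enters Hadamard's formula. Nevertheless, in the Dirichlet case the limit is Hadamard's integral with the normal $n$ replaced by another vector $F(n)$ (Theorem \ref{thm:boundary}). For every simple Dirichlet eigenvalue it violates the structure theorem, so no domain of our class is stationary for it under a volume constraint (Corollary \ref{cor:wrong}). For linear elements we compute $F$ (Theorem \ref{thm:F}). On the disk at least $3/8$ of the derivative of the first eigenvalue under dilation is lost, and in three dimensions $F$ vanishes on an open set of normals. A discrete Rellich identity yields a consistent boundary formula for these elements (Theorem \ref{thm:corrected}). The Neumann formula, so accurate on fitted meshes, also fails for planar linear elements unless the eigenfunction is locally constant on the boundary (Theorem \ref{thm:Neumann}).

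Several tools are borrowed. We use the compactness method of Avellaneda and Lin \cite{AL}, applied to rough boundaries in \cite{KP}, and half-space problems as in the homogenization of boundary data \cite{GM}. The one-dimensional Dirichlet profile of Section \ref{sec:eval} is the half-space solution of \cite{FS}, the average over lattice offsets appears in \cite{KL}, and centred differences are used as discrete multipliers in \cite{IZ}.

Section 2 introduces the discretization and the two formulas. Section 3 establishes their limits for simple and multiple eigenvalues and gives the corrected formula. Section 4 evaluates the limit, and Section 5 concludes. A decay estimate is proved in the Appendix.

\section{Problem formulation}
Let $\Omega\subset\R^d$ $(d=2,3)$ be a bounded domain with $C^3$ boundary $\Gamma$. We write $n$ for the outward unit normal, $\nu=-n$ for the inward one, and $\psi$ for the signed distance to $\Gamma$, positive in $\Omega$. The eigenvalue problem is
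\begin{equation}\label{eig}
-\Delta u=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ or }\ \frac{\partial u}{\partial n}=0\ \text{ on }\Gamma .
\end{equation}
By Schauder theory the eigenfunctions lie in $C^2(\overline\Omega)$. We extend them to $C^2(\R^d)$ by a fixed linear operator. For the boundary formula we shall assume that
\begin{equation}\label{A}
\{x\in\Gamma:\ n(x)\text{ is parallel to }k\}\ \text{ has surface measure zero for all }k\in\Z^d\setminus\{0\}.\tag{A}
\end{equation}
This holds if $\Omega$ is strictly convex or $\Gamma$ is analytic. It also holds for almost every rotation of any $\Omega$, since at most countably many normals are attained on sets of positive measure.

\subsection{\emph{A priori} error estimates on voxel meshes}
For $Z\subset\Z^d$, let $D(Z)$ be the interior of the union of the cubes $z+[-\frac12,\frac12]^d$, $z\in Z$. Let $V(Z)$ be one of the following two spaces of continuous functions on $\overline{D(Z)}$. For $\mathbb Q_1$ elements the functions are multilinear on each cube. For $\mathbb P_1$ elements they are affine on each of the $d!$ simplices obtained by ordering the coordinates of $y-z$. This is the Kuhn triangulation, whose diagonals are parallel to $(1,1)$ when $d=2$. In the Dirichlet case the functions vanish on $\partial D(Z)$ and are extended by zero. We denote by $I$ the nodal interpolation into $V(Z)$, with boundary values set to zero in the Dirichlet case.

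The voxel approximation of $\Omega$ is
\[
\Omega_h=hD(Z_h),\qquad Z_h=\{z\in\Z^d:\ hz\in\Omega\},
\]
with boundary $\Gamma_h$ and outward normal $n_h$. It satisfies $\{\psi>h\}\subset\Omega_h\subset\{\psi>-h\}$. Let $V_h$ and $I_h$ be the rescaled space and interpolation. The discrete eigenpairs are given by
\[
(\nabla u_{j,h},\nabla v)=\lambda_{j,h}(u_{j,h},v)\quad\forall v\in V_h,\qquad (u_{i,h},u_{j,h})=\delta_{ij},
\]
with inner products in $L^2(\Omega_h)$ and eigenvalues in increasing order. Throughout, $h$ is small. Constants $C$ may depend on $\Omega$ and on the eigenvalue, but not on $h$ or on the radii $r,R$ used below.

\begin{lemma}\label{lem:energy}
For each $j$, $\lambda_{j,h}$ tends to the $j$th eigenvalue of \eqref{eig}. Let $\lambda$ be an eigenvalue with eigenspace $X$, and let $X_h$ be spanned by those $u_{j,h}$ for which $\lambda_{j,h}\to\lambda$. These eigenvalues are $\lambda+O(h^{1/2})$, and there are linear bijections $\Pi_h:X\to X_h$ with
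\[
\|\Pi_hu-u\|_{H^1(\Omega_h)}\le Ch^{1/2}\|u\|_{L^2(\Omega)} .
\]
\end{lemma}
\begin{proof}
A normalized eigenfunction satisfies $\|I_hu-u\|_{H^1(\Omega_h)}\le Ch^{1/2}$. In the Dirichlet case this uses $u=O(h)$ on $\Gamma_h$. The min-max principle gives $\limsup\lambda_{j,h}\le\lambda_j$.

Near each point of $\Gamma$ there is $e_*\in\{\pm e_1,\dots,\pm e_d\}$ with $e_*\cdot\nabla\psi\ge1/2$. Segments of a fixed length in the direction $e_*$ that start there in $\Omega_h$ stay in $\overline{\Omega_h}$. Integration along them gives
\[
\int_{\Omega_h\cap\{\psi<\delta\}}v^2\dd x\le C\delta\|v\|_{H^1(\Omega_h)}^2\qquad(v\in V_h,\ \delta\ge h).
\]
Hence a sequence $v_h\in V_h$ bounded in $H^1(\Omega_h)$ has a subsequence that converges weakly in $H^1_{\rm loc}(\Omega)$ and, after extension by zero, strongly in $L^2(\R^d)$. The limit lies in $H^1(\Omega)$, and in $H^1_0(\Omega)$ in the Dirichlet case. Applying this to $u_{1,h},\dots,u_{j,h}$ gives $\liminf\lambda_{j,h}\ge\lambda_j$.

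Next, for normalized $u\in X$,
\begin{equation}\label{res}
|(\nabla I_hu,\nabla v)-\lambda(I_hu,v)|\le Ch^{1/2}\|v\|_{H^1(\Omega_h)}\qquad\forall v\in V_h.
\end{equation}
It suffices to check this with $u$ in place of $I_hu$. In the Dirichlet case we integrate by parts and note that $\Delta u+\lambda u$ is bounded and vanishes in $\Omega$. In the Neumann case we use Green's formula on $\{\psi>h\}$, on whose boundary the normal derivative of $u$ is $O(h)$. In both cases the rest of $\Omega_h$ has volume $O(h)$.

Write $I_hu=\sum c_ju_{j,h}$. Then \eqref{res} means that
\[
\sum_j c_j^2\,\frac{(\lambda_{j,h}-\lambda)^2}{1+\lambda_{j,h}}\le Ch .
\]
If $u_{j,h}\notin X_h$, then $|\lambda_{j,h}-\lambda|\ge(1+\lambda_{j,h})/C$. So the orthogonal projection $\Pi_hu$ of $I_hu$ onto $X_h$ satisfies the stated estimate. Thus $\Pi_h$ is injective, and hence bijective. Choosing $u$ with $\Pi_hu=u_{j,h}$ gives the eigenvalue estimate.
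\end{proof}

If $\lambda$ is simple and $\|u\|_{L^2(\Omega)}=1$, we write $(\lambda_h,u_h)$ for the discrete eigenpair, with $u_h=\Pi_hu/\|\Pi_hu\|_{L^2(\Omega_h)}$.

\subsection{Shape sensitivity analysis}
Let $\V\in W^{1,\infty}(\R^d;\R^d)$. The Eulerian derivative of a simple eigenvalue is \cite{Henrot,ZH}
\begin{equation}\label{vol}
\lambda'(\Omega;\V)=\int_\Omega\big[-2\nabla u\cdot{\rm D}\V\,\nabla u+{\rm div}\V\,(|\nabla u|^2-\lambda u^2)\big]\dd x .
\end{equation}
For the Dirichlet and the Neumann condition, respectively, it equals
\begin{equation}\label{bdy}
-\int_\Gamma\Big(\frac{\partial u}{\partial n}\Big)^2\V\cdot n\dd s
\qquad\text{and}\qquad
\int_\Gamma\big(|\nabla_\Gamma u|^2-\lambda u^2\big)\V\cdot n\dd s .
\end{equation}
Replacing $(\Omega,\Gamma,n,\lambda,u)$ by $(\Omega_h,\Gamma_h,n_h,\lambda_h,u_h)$ in \eqref{vol} and \eqref{bdy} defines the approximations $\lambda'(\Omega;\V)_{\Omega,h}$ and $\lambda'(\Omega;\V)_{\partial\Omega,h}$ of \cite{ZH}. We call an approximation \emph{consistent} if it tends to $\lambda'(\Omega;\V)$ for every $\V$.

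\section{Limits of approximate shape gradients}
Lemma \ref{lem:energy} permits a gradient error of order one in a layer of width $h$. The volume formula is insensitive to this layer, whereas the boundary formula is evaluated inside it. We first describe the layer, for both elements and both boundary conditions at once.

\subsection{Half-space problems}
We call $Z\subset\Z^d$ \emph{flat}, with unit inward normal $\nu$, if
\[
\{z:z\cdot\nu>2\}\subset Z\subset\{z:z\cdot\nu>-2\},\qquad Z+e_*\subset Z
\]
for some $e_*\in\{\pm e_1,\dots,\pm e_d\}$ with $e_*\cdot\nu\ge1/2$. An example is
\[
Z(\nu,t)=\{z\in\Z^d:\ z\cdot\nu+t>0\},\qquad 0\le t\le1 .
\]
For flat $Z$ the set $D=D(Z)$ is connected, and all cubes touching $\partial D$ lie in the slab $\Sigma=\{|y\cdot\nu|\le5\}$. Let $K_R$ be the union of the unit cubes with centres $z\in\Z^d$, $|z|_\infty\le R$, and put
\[
a(w,v)=\int_D\nabla w\cdot\nabla v\dd y,\qquad E(w,R)=\int_{D\cap K_R}|\nabla w|^2\dd y .
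\]
Let $V^R(Z)$ consist of the $v\in V(Z)$ that vanish at all nodes outside the interior of $K_R$. Integration along $e_*$ gives a Poincar\'e inequality on this space. We say that $w\in V(Z)$ is \emph{harmonic in $K_R$} if $a(w,v)=0$ for all $v\in V^R(Z)$.

\begin{lemma}\label{lem:decay}
If $Z$ is flat and $w\in V(Z)$ is harmonic in $K_R$, then
\[
E(w,r)\le C(r/R)^{d-1/2}E(w,R)\qquad(1\le r\le R),
\]
with $C$ independent of $Z$ and $\nu$.
\end{lemma}
The proof is in the Appendix. What matters is that the exponent exceeds $d-1$, the growth rate of the energy of a boundary layer.

Let $p\in\R^d$ be parallel to $\nu$ in the Dirichlet case and orthogonal to $\nu$ in the Neumann case. For $0\le t\le1$ put $\ell(y)=p\cdot(y+t\nu)$. Let $U_R$ be the unique function in $I\ell+V^R(Z)$ that is harmonic in $K_R$. On $K_R$ it depends only on $\ell$ and on $Z\cap K_{R+1}$.

\begin{lemma}\label{lem:cell}
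Let $Z$ be flat. There is $U\in V(Z)$, harmonic in every $K_R$, such that for $R\ge1$
\begin{equation}\label{cell}
E(U_R-\ell,R)+E(U-\ell,R)\le C|p|^2R^{d-1},\qquad E(U-U_R,1)\le C|p|^2R^{-1/2}.
\end{equation}
If $U'\in V(Z)$ is harmonic in every $K_R$ and $E(U'-\ell,R)=O(R^{d-1})$, then $\nabla U'=\nabla U$.
\end{lemma}
\begin{proof}
On $D$, the function $\nabla(I\ell-\ell)$ is bounded by $C|p|$ and vanishes outside $\Sigma$. Let $v\in V^R(Z)$. The integral of $p\cdot\nabla v$ over $D$ vanishes in the Dirichlet case. Its integral over $\{y\cdot\nu>5\}$ vanishes in the Neumann case, because $p\cdot\nu=0$. In both cases
\[
|a(I\ell,v)|\le C|p|\,\|\nabla v\|_{L^1(D\cap\Sigma)}\le C|p|R^{(d-1)/2}\|\nabla v\|_{L^2(D)} .
\]
The choice $v=U_R-I\ell$ gives the bound on $E(U_R-\ell,R)$. Lemma \ref{lem:decay} now yields
\[
E(U_{2R}-U_R,r)\le C|p|^2r^{d-1/2}R^{-1/2}\qquad(1\le r\le R).
\]
The square roots are summable over $R=2^j$. Hence $U_{2^j}$ converges locally, up to constants in the Neumann case, to a harmonic function $U$. Summing from the first $2^j\ge r$ gives $E(U-\ell,r)\le C|p|^2r^{d-1}$. The remaining assertions follow from Lemma \ref{lem:decay}, applied to $U-U_R$ and, with $R\to\infty$, to $U-U'$.
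\end{proof}

On a boundary face, let $q(w)$ be the squared normal derivative of $w$ in the Dirichlet case and the squared length of its tangential gradient in the Neumann case. Let $q_e(w)$ be the mean of $q(w)$ over the face of the cube $K_0$ with outward normal $e\in\{\pm e_1,\dots,\pm e_d\}$. With $n=-\nu$, we have $0\in Z(\nu,t)$ and $e\notin Z(\nu,t)$ exactly when $0<t\le e\cdot n$.

\begin{definition}
Let $U^{t}$ be the function $U$ of Lemma \ref{lem:cell} for $Z=Z(\nu,t)$ and $\ell=p\cdot(y+t\nu)$. We set
\begin{equation}\label{defF}
F(n,p)=\sum_{e:\ e\cdot n>0}e\int_0^{e\cdot n}q_e(U^{t})\dd t .
\end{equation}
In the Dirichlet case we write $F(n)=F(n,\nu)$, so that $F(n,p)=|p|^2F(n)$.
\end{definition}

If $q_e(U^t)$ were equal to $|p|^2$, we would have $F(n,p)=|p|^2n$. Let $F_R$ be defined by \eqref{defF} with $U_R$ in place of $U$. By \eqref{cell},
\begin{equation}\label{FR}
|F(n,p)-F_R(n,p)|\le C|p|^2R^{-1/4}.
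\end{equation}
For fixed $\nu$ and all but finitely many $t$, the set $Z(\nu,t)\cap K_{R+1}$ does not change under small changes of $\nu$. By dominated convergence $F_R$ is continuous. Hence \emph{$F$ is continuous}.

For $hz$ near $\Gamma$, let $x_z$ be the nearest point of $\Gamma$, and put $t_z=\psi(hz)/h$. The next lemma is the only place where the proof of convergence uses \eqref{A}.

\begin{lemma}\label{lem:equi}
Assume \eqref{A}. For every $\varphi\in C_c(\Gamma\times\R)$,
\[
h^{d-1}\sum_z\varphi(x_z,t_z)\to\int_\Gamma\int_\R\varphi(x,t)\dd t\dd s .
\]
\end{lemma}
\begin{proof}
The sum has $O(h^{1-d})$ nonzero terms, so we may take $\varphi$ Lipschitz. Let $P_h(y)$ be the left side with the points $hz$ replaced by $h(z+y)$. The functions $P_h$ are $\Z^d$-periodic, uniformly bounded and uniformly Lipschitz. In the coordinates $x+ht\nu(x)$, the $k$th Fourier coefficient of $P_h$ is
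\[
\int_\Gamma e^{-2\pi{\rm i}k\cdot x/h}\int_\R\varphi(x,t)e^{-2\pi{\rm i}t\,k\cdot\nu(x)}\dd t\dd s+O(h).
\]
Let $k\ne0$. By \eqref{A}, the function $k\cdot x$ has nonzero tangential gradient almost everywhere on $\Gamma$. It therefore maps surface measure to an absolutely continuous measure on $\R$, and the coefficient tends to zero by the Riemann--Lebesgue lemma. By the Arzel\`a--Ascoli theorem, $P_h$ tends uniformly to the limit of its mean. Now take $y=0$.
\end{proof}

\begin{proposition}\label{prop:layer}
Assume \eqref{A}. Let $u\in X$ be normalized and $w_h=\Pi_hu$. Then $\int_{\Gamma_h}q(w_h)\dd s\le C$, and for every continuous $\V$
\[
\int_{\Gamma_h}q(w_h)\,\V\cdot n_h\dd s\to\int_\Gamma F(n,\nabla u)\cdot\V\dd s .
\]
\end{proposition}
\begin{proof}
Fix $R\ge1$ and let $h$ be small depending on $R$. Constants that depend on $R$ are written $C_R$. Let $B_h$ be the set of $z\in Z_h$ whose cube has a boundary face. It has $O(h^{1-d})$ elements, and $0<t_z\le1$ on it. With $\nu_z=\nu(x_z)$, Taylor's formula gives, whenever $|t_z|\le2$,
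\begin{equation}\label{taylor}
h^{-1}\psi(hz+hk)=t_z+k\cdot\nu_z+\epsilon_k,\qquad|\epsilon_k|\le C_Rh\le\tfrac14\qquad(|k|_\infty\le R+1).
\end{equation}
Put $\epsilon_k=0$ for all other $k\in\Z^d$. For $z\in B_h$, the set $Z^z=\{k:t_z+k\cdot\nu_z+\epsilon_k>0\}$ is flat and agrees with $Z_h-z$ in $K_{R+1}$. Let $U_R^z$ be the function $U_R$ for $Z^z$ and $\ell_z(y)=\nabla u(x_z)\cdot(y+t_z\nu_z)$. Let $w^z\in V(Z^z)$ be any function equal to $h^{-1}w_h(hz+hy)$ on $D(Z^z)\cap K_R$.

We first compare $w^z$ with $U_R^z$. Since $w_h\in X_h$, we have $(\nabla w_h,\nabla v)=(f_h,v)$ on $V_h$, with $\|f_h\|_{L^2(\Omega_h)}\le C$. Define $g^z\in V^R(Z^z)$ by
\[
a(g^z,v)=h\int_{D(Z^z)\cap K_R}f_h(hz+hy)\,v(y)\dd y\qquad\forall v\in V^R(Z^z).
\]
Then $w^z-U_R^z-g^z$ is harmonic in $K_R$, and Lemmas \ref{lem:decay} and \ref{lem:cell} give
\[
E(w^z-U_R^z,1)\le CR^{1/2-d}\big[E(w^z-\ell_z,R)+R^{d-1}\big]+CE(g^z,R).
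\]
With $\omega_z=\Omega_h\cap h(z+K_R)$ we have
\[
E(w^z-\ell_z,R)\le2h^{-d}\|\nabla(w_h-u)\|_{L^2(\omega_z)}^2+C_Rh^2,\qquad
E(g^z,R)\le C_Rh^{2-d}\|f_h\|_{L^2(\omega_z)}^2 .
\]
Each point lies in at most $CR^{d-1}$ of the sets $\omega_z$, $z\in B_h$. Summing and using Lemma \ref{lem:energy}, we obtain
\begin{equation}\label{compare}
h^{d-1}\sum_{z\in B_h}E(w^z-U_R^z,1)\le CR^{-1/2}+C_Rh .
\end{equation}
Also $E(U_R^z,1)\le C$ by \eqref{cell}, and $q_e$ is a nonnegative quadratic form bounded by $CE(\cdot,1)$. Taking $R=1$ proves the first assertion. For general $R$, \eqref{compare} and the Cauchy--Schwarz inequality give
\begin{equation}\label{localsum}
\int_{\Gamma_h}q(w_h)\,\V\cdot n_h\dd s
=h^{d-1}\sum_{z\in B_h}\ \sum_{e:\,z+e\notin Z_h}q_e(U_R^z)\,\V(x_z)\cdot e+O(R^{-1/4})+o(1),
\end{equation}
where $o(1)$ refers to $h\to0$ with $R$ fixed.

It remains to evaluate this sum. For $(x,t)\in\Gamma\times\R$ put
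\[
\Phi(x,t)=\sum_{e:\ 0<t\le e\cdot n(x)}q_e(U_R)\,\V(x)\cdot e ,
\]
with $U_R$ built from $Z(\nu(x),t)$ and $p=\nabla u(x)$. Let $N_\delta$ be the compact set where $|t+k\cdot\nu(x)|\le\delta$ for some $k\in\Z^d$ with $|k|_\infty\le R+1$. Its measure is at most $C_R\delta$. The function $\Phi$ is bounded, compactly supported and continuous outside $N_0$.

Let $|t_z|\le2$ and $(x_z,t_z)\notin N_\delta$. For small $h$, \eqref{taylor} shows that $Z_h-z$ and $Z(\nu_z,t_z)$ agree in $K_{R+1}$. The contribution of $z$ to the sum in \eqref{localsum}, taken as zero if $z\notin B_h$, is then $\Phi(x_z,t_z)$. By Lemma \ref{lem:equi} there are at most $(C_R\delta+o(1))h^{1-d}$ other points with $|t_z|\le2$, and their contributions are bounded. Lemma \ref{lem:equi} also applies to $\Phi$, because $N_0$ is a closed null set. Letting $h\to0$ and then $\delta\to0$, we find that the first term on the right of \eqref{localsum} tends to
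\[
\int_\Gamma\int_\R\Phi\dd t\dd s=\int_\Gamma F_R(n,\nabla u)\cdot\V\dd s .
\]
Finally let $R\to\infty$ and use \eqref{FR}.
\end{proof}

\subsection{Simple eigenvalue case}
For $u\in X$ define
\[
\Lambda(u;\V)=
\begin{cases}
\displaystyle-\int_\Gamma\Big(\frac{\partial u}{\partial n}\Big)^2F(n)\cdot\V\dd s&\text{(Dirichlet)},\\[3mm]
\displaystyle\int_\Gamma\big[F(n,\nabla_\Gamma u)-\lambda u^2n\big]\cdot\V\dd s&\text{(Neumann)}.
\end{cases}
\]

\begin{theorem}\label{thm:boundary}
Let $\lambda$ be a simple Dirichlet or Neumann eigenvalue, discretized by $\mathbb P_1$ or $\mathbb Q_1$ elements. Then
\[
|\lambda'(\Omega;\V)_{\Omega,h}-\lambda'(\Omega;\V)|\le Ch^{1/2}\|\V\|_{W^{1,\infty}} .
\]
If \eqref{A} holds, then, uniformly for $\|\V\|_{W^{1,\infty}}\le1$,
\[
\lambda'(\Omega;\V)_{\partial\Omega,h}\to\Lambda(u;\V)\qquad(h\to0).
\]
\end{theorem}
\begin{proof}
The first estimate follows from Lemma \ref{lem:energy}, since the symmetric difference of $\Omega$ and $\Omega_h$ has volume $O(h)$. For the same reason
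\[
\int_{\Gamma_h}u_h^2\,\V\cdot n_h\dd s=\int_{\Omega_h}{\rm div}(u_h^2\V)\dd x=\int_\Gamma u^2\,\V\cdot n\dd s+O(h^{1/2})\|\V\|_{W^{1,\infty}} .
\]
The gradient term of the boundary formula converges by Proposition \ref{prop:layer}. It is bounded by $C\|\V\|_{L^\infty(\Gamma_h)}$, so the convergence is uniform by the Arzel\`a--Ascoli theorem.
\end{proof}

Section \ref{sec:eval} shows that $\Lambda\ne\lambda'$ for every simple Dirichlet eigenvalue. A consistent boundary formula is nevertheless available. For a node $x$ put
\[
\rho_h(x)=\frac1h\sum_{j=1}^d\big[u_h(x+he_j)+u_h(x-he_j)\big],\qquad
\delta_iu_h(x)=\frac{u_h(x+he_i)-u_h(x-he_i)}{h},
\]
and define
\begin{equation}\label{corr}
\lambda'(\Omega;\V)_{c,h}=h^{d-1}\sum_{\text{nodes }x\in\Gamma_h}\rho_h(x)\sum_{i=1}^d\V_i(x)\,\delta_iu_h(x).
\end{equation}
This uses only the nodes adjacent to $\Gamma_h$. Besides squares of difference quotients, it contains products of quotients in different directions, which occur at the reentrant corners of the staircase.

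\begin{theorem}\label{thm:corrected}
Let $\lambda$ be a simple Dirichlet eigenvalue, discretized by $\mathbb P_1$ elements. Then, without assumption \eqref{A},
\[
|\lambda'(\Omega;\V)_{c,h}-\lambda'(\Omega;\V)|\le Ch^{1/2}\|\V\|_{W^{1,\infty}} .
\]
\end{theorem}
\begin{proof}
Let $\|\V\|_{W^{1,\infty}}=1$. By Lemma \ref{lem:energy}, the integral of $|\nabla u_h|^2$ over an $O(h)$ neighbourhood of $\Gamma$ is $O(h)$. Hence \eqref{corr}, like \eqref{bdy}, is bounded by $C\|\V\|_{L^\infty}$. After mollification at scale $h^{1/2}$, we may therefore assume $\|{\rm D}^2\V\|_{L^\infty}\le Ch^{-1/2}$.

On a Kuhn simplex the partial derivatives are difference quotients along edges parallel to the axes, and the stiffness matrix is $-h^d\Delta_h$, where $\Delta_h$ is the $(2d+1)$-point Laplacian. Put $\bar u_h(x)=h^{-d}(u_h,\phi_x)$ at an interior node with hat function $\phi_x$, and $\bar u_h=0$ at all other nodes of the grid. Then $\Delta_hu_h+\lambda_h\bar u_h$ equals $\rho_h/h$ on $\Gamma_h$ and vanishes at all other nodes. Let $D_j$ be the forward difference quotient. We have
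\[
D_j(\V_i\,\delta_iu_h)=D_j\V_i\,\delta_iu_h(\cdot+he_j)+\V_i\,\delta_iD_ju_h,\qquad
\sum_x\V_i\,w\,\delta_iw=-\sum_xD_i\V_i\,w\,w(\cdot+he_i)
\]
for finitely supported $w$. Summation by parts over the whole grid thus gives
\begin{multline*}
\lambda'(\Omega;\V)_{c,h}=h^d\sum_x\Big\{\sum_{i,j}D_ju_h\big[D_i\V_i\,D_ju_h(\cdot+he_i)-D_j\V_i\,\delta_iu_h(\cdot+he_j)\big]\\
+\lambda_h\bar u_h\sum_i\V_i\,\delta_iu_h\Big\}.
\end{multline*}
We have $\|u_h-I_hu\|_{H^1}\le Ch^{1/2}$. Hence, in the norm $(h^d\sum_x|\cdot|^2)^{1/2}$, the functions $D_ju_h$, $\delta_iu_h$, $\bar u_h$ and their shifts by one node are within $Ch^{1/2}$ of $1_\Omega\partial_ju$, $2\cdot1_\Omega\partial_iu$ and $1_\Omega u$, respectively. Up to $O(h^{1/2})$, the last sum is therefore a Riemann sum for
\[
\int_\Omega\big[{\rm div}\V\,|\nabla u|^2-2\nabla u\cdot{\rm D}\V\,\nabla u+2\lambda u\,\V\cdot\nabla u\big]\dd x ,
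\]
with quadrature error $O(h^{1/2})$. Integrating the last term by parts gives \eqref{vol}.
\end{proof}

\subsection{Multiple eigenvalue case}
If $\lambda$ has multiplicity $l$, its directional derivatives are the eigenvalues of the quadratic form \eqref{bdy} on $X$ with respect to the $L^2$ inner product \cite{Henrot,ZH}. Let $\sigma^h_1\le\dots\le\sigma^h_l$ be the eigenvalues of the same form on $X_h$, taken over $\Gamma_h$.

\begin{theorem}
Assume \eqref{A}. For both elements and both boundary conditions, $\sigma_i^h$ tends to the $i$th eigenvalue of the quadratic form $\Lambda(\cdot\,;\V)$ on $X$.
\end{theorem}
\begin{proof}
Pull the discrete form and the $L^2(\Omega_h)$ inner product back to $X$ by $\Pi_h$. As in the proof of Theorem \ref{thm:boundary}, they converge at each $u\in X$ to $\Lambda(u;\V)$ and $\|u\|^2_{L^2(\Omega)}$. By polarization their matrices converge, and hence so do the eigenvalues.
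\end{proof}

\section{Evaluation of the limit}\label{sec:eval}
Fix a unit vector $n$, put $a_j=|n_j|$, and define
\[
Lg(t)=\sum_{j=1}^d\big[g(t+a_j)+g(t-a_j)-2g(t)\big].
\]
This is the lattice Laplacian acting on functions of $y\cdot\nu$. Both boundary conditions will be treated with the following Rellich identity.

\begin{lemma}\label{lem:rellich}
Let $g$ be measurable, with $g=0$ on $(-\infty,0]$, $g(t)-t$ bounded on $(0,\infty)$ and $Lg=0$ on $(1,\infty)$. Then
\begin{equation}\label{diff}
|g(t+a_j)-g(t)-a_j|\le C/(1+t)\qquad(t\ge0),
\end{equation}
and for each $i$
\begin{equation}\label{rellich}
\int_\R Lg(t)\,\big[g(t+a_i)-g(t-a_i)\big]\dd t=a_i .
\end{equation}
\end{lemma}
\begin{proof}
We use the difference estimate for symmetric irreducible random walks of finite range on $\Z^d$ \cite[Section 6.3]{LL}: if $f$ is harmonic in a ball of radius $r$ about $0$, then $|f(\pm e_j)-f(0)|\le C\|f\|_\infty/r$. Applied to $f(y)=g(t+y\cdot\nu)-t-y\cdot\nu$ with $r=t/2$ and $t$ large, it gives \eqref{diff}.

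Put $w_j(t)=g(t+a_j)-g(t)$ and $\gamma(t)=g(t+a_i)-g(t-a_i)$. Let $\eta$ be continuous and nonincreasing, equal to $1$ for $t\le T$ and to $0$ for $t\ge2T$, where $T>2$. The left side of \eqref{rellich} is $\int\eta\gamma\,Lg\dd t$. We have $Lg=\sum_j[w_j-w_j(\cdot-a_j)]$ and $\gamma(t+a_j)-\gamma(t)=w_j(t+a_i)-w_j(t-a_i)$. Two changes of variable turn the integral into
\[
\sum_j\int_\R\Big\{[\eta(t)-\eta(t+a_j)]\,w_j(t)\gamma(t+a_j)-[\eta(t)-\eta(t+a_i)]\,w_j(t)w_j(t+a_i)\Big\}\dd t .
\]
The two brackets are nonnegative, vanish for $t<T-1$, and have integrals $a_j$ and $a_i$. By \eqref{diff}, the sum tends to $\sum_j(2a_ia_j^2-a_ia_j^2)=a_i$ as $T\to\infty$.
\end{proof}

\subsection{Dirichlet cases}
Let $S_m$ be the random walk on $\R$ with $S_0=0$ whose $2d$ steps $\pm a_1,\dots,\pm a_d$ are equally likely. Put
\begin{equation}\label{G}
G(t)=-\mathbb E\,S_{\tau(t)},\qquad\tau(t)=\min\{m\ge0:\ S_m\le-t\}.
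\end{equation}
The time $\tau(t)$ is almost surely finite. We have $G=0$ on $(-\infty,0]$ and $t\le G(t)\le t+1$ for $t>0$. Conditioning on the first step gives $LG=0$ on $(0,\infty)$. Finally $G$ is nondecreasing, because $-S_{\tau(t)}$ is nondecreasing in $t$ along every path.

\begin{theorem}\label{thm:F}
For $\mathbb P_1$ elements and the Dirichlet condition,
\begin{equation}\label{Fexplicit}
F_i(n)=\sgn(n_i)\int_0^{(a_i-m_i)_+}G(t)^2\dd t,\qquad m_i=\sum_{j:\ n_in_j<0}a_j .
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] $|F_i(n)|\le a_i/\#\{j:a_j\ge a_i\}$, and $F(n)\cdot n<1$ unless $n$ is parallel to an axis.
\item[(ii)] $F(n)=0$ if and only if $a_i\le m_i$ for all $i$.
\item[(iii)] $F(n)$ is a nonzero multiple of $n$ if and only if all nonzero entries of $n$ are equal. If there are $N$ of them, then $F(n)=n/N$.
\end{itemize}
\end{theorem}
\begin{proof}
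A node $y$ is interior to $D(Z(\nu,t))$ exactly when the $2^d$ cubes around it belong to $Z(\nu,t)$, that is, when $y\cdot\nu+t-\frac12\sum_ja_j>0$. Hence the nodal values
\begin{equation}\label{profile}
G\Big(y\cdot\nu+t-\tfrac12\sum_ja_j\Big)
\end{equation}
define an element of $V(Z(\nu,t))$ that is harmonic in every $K_R$. By \eqref{diff}, its gradient in $D$ differs from $\nu$ by at most $C/(1+|y\cdot\nu|)$. It therefore equals $U^t$ for $p=\nu$, by Lemma \ref{lem:cell}.

Consider a boundary face of $K_0$. All simplices based on the face with normal $-e_i$ have the apex $\frac12(1,\dots,1)$, and all those based on the face with normal $e_i$ have the apex $-\frac12(1,\dots,1)$. For $e=\sgn(n_i)e_i$, the value of \eqref{profile} at the apex is $G(t-m_i)$ in both cases. Thus $q_e(U^t)=G(t-m_i)^2$. This proves \eqref{Fexplicit}, and (ii) follows because $G>0$ on $(0,\infty)$.

For $s\ge0$ we have $LG(-s)=\sum_jG(a_j-s)$. So \eqref{rellich} becomes
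\begin{equation}\label{kappa}
\sum_{j=1}^d\kappa_{ij}=a_i,\qquad\kappa_{ij}=\int_0^{\min(a_i,a_j)}G(a_i-s)\,G(a_j-s)\dd s .
\end{equation}
Now $|F_i|\le\kappa_{ii}$, and $\kappa_{ij}>0$ if $a_ia_j>0$. By monotonicity, $\kappa_{ij}\ge\kappa_{ii}$ if $a_j\ge a_i$. This gives (i).

For (iii), suppose first that $n$ has entries of both signs. Choose the sign for which the sum of the $a_j$ is not larger than for the other. Entries of this sign have $a_i\le m_i$, so $F_i=0\ne n_i$, and $F(n)$ is not a nonzero multiple of $n$.

Now let the $N$ nonzero entries have one sign. Then $F_i/n_i$ is the mean of $G^2$ over $(0,a_i)$. If these entries are equal, \eqref{kappa} gives $F(n)=n/N$. Conversely, let $F(n)$ be parallel to $n$, and suppose that the smallest and largest nonzero values satisfy $a_i<a_k$. Since $G$ is monotone, it must equal a constant $c$ on $(0,a_k)$. Then \eqref{kappa} for $i$ and $k$ gives $c^2N=1$ and $c^2\sum_ja_j=a_k$. Hence $\sum_ja_j=Na_k$, a contradiction.
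\end{proof}

Identity \eqref{kappa} shows where the derivative is lost. The exact normal is the full row sum, which is what \eqref{corr} computes. The boundary formula retains at most the diagonal term.

\begin{corollary}\label{cor:wrong}
Assume \eqref{A}, and let $\lambda$ be a simple Dirichlet eigenvalue, discretized by $\mathbb P_1$ or $\mathbb Q_1$ elements in dimension $2$ or $3$. Then there is a field $\V\in C^2_c(\R^d;\R^d)$ with $\V\cdot n=0$ on $\Gamma$ such that
\[
\lim_{h\to0}\lambda'(\Omega;\V)_{\partial\Omega,h}\ne0=\lambda'(\Omega;\V).
\]
In particular, the boundary formula is not consistent, and there is no multiplier $\mu\in\R$ such that $\Lambda(u;\V)+\mu\int_\Gamma\V\cdot n\dd s=0$ for all $\V$.
\end{corollary}
\begin{proof}
Take $n=(a_1,a_2)$ with $0<a_1<a_2$, and append a zero if $d=3$. We claim that $F(n)\notin\R n$. For $\mathbb P_1$ elements this follows from Theorem \ref{thm:F}(ii) and (iii).

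For $\mathbb Q_1$ elements it suffices to treat $d=2$, since the planar half-space solution, extended constantly in $y_3$, is the solution for $d=3$. A planar $\mathbb Q_1$ function is harmonic when each interior nodal value is the mean of its eight neighbours. Define $G$ by \eqref{G} with the eight steps $\pm a_1$, $\pm a_2$, $\pm a_1\pm a_2$. It is again positive on $(0,\infty)$ and nondecreasing, and \eqref{diff} holds by the same proof. So $U^t$ is given by \eqref{profile}. The normal derivative is affine on each boundary edge, which gives
\[
q_{e_1}=\tfrac13G(t)^2\quad(t\le a_1),\qquad
q_{e_2}=\tfrac13\big[G(t)^2+G(t)G(t-a_1)+G(t-a_1)^2\big]\quad(t\le a_2).
\]
Taking means over $(0,a_1)$ and $(0,a_2)$, we get $F_1/n_1<F_2/n_2$, as claimed.

By continuity, $F(n)\notin\R n$ on an open set of directions. Every direction is a normal of $\Gamma$, so this holds on a nonempty open subset of $\Gamma$. The function $\partial u/\partial n$ cannot vanish identically there. Otherwise the zero extension of $u$ would solve the equation across this subset and would vanish by analyticity. Hence the continuous field $(\partial u/\partial n)^2F(n)$ has a nonzero tangential part at some point. A tangential field supported near that point gives the result.
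\end{proof}

We give some exact values. For planar $\mathbb P_1$ elements, with $\beta=(3-\sqrt5)/2$,
\[
\begin{array}{c|ccccc}
n&(1,0)&\frac{(1,1)}{\sqrt2}&\frac{(1,-1)}{\sqrt2}&\frac{(1,2)}{\sqrt5}&\frac{(1,-2)}{\sqrt5}\\[1mm]\hline
F(n)&n&n/2&0&\frac{(\beta,\,1+\beta)}{\sqrt5}&\frac{(0,\,-\beta)}{\sqrt5}
\end{array}
\]
In the last two columns $G$ has constant values $G_1$ and $G_2$ on $(0,a_1]$ and $(a_1,2a_1]$. Then \eqref{kappa} gives $G_2=1$ and $G_1^2+G_1=1$, so $G_1^2=\beta$. In three dimensions, $F$ vanishes at all normals $(a,b,-c)$ with $a,b>0$ and $\max(a,b)\le c\le a+b$.

For the first eigenvalue of the unit disk and $\V=x$ near the disk, the ratio $\Lambda/\lambda'$ is the mean of $F(n)\cdot n$ over the circle. Consider $\mathbb P_1$ elements, and order the entries so that $a_1=\sin\theta\le a_2=\cos\theta$. From \eqref{kappa} we get $\kappa_{12}\ge a_1/2$ and $\int_{a_1}^{a_2}G^2\dd t=a_2-a_1$. Hence
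\[
F(n)\cdot n\le1-\tfrac12a_1(a_1+a_2)\quad\text{if }n_1n_2>0,\qquad F(n)\cdot n\le a_2(a_2-a_1)\quad\text{if }n_1n_2<0 .
\]
The means of these bounds over $0<\theta<\pi/4$ are $3/4$ and $1/2$. Therefore $\Lambda/\lambda'\le5/8$.

\begin{remark}
Two natural modifications do not remove the lattice effect. First, the proof of Proposition \ref{prop:layer} also applies when $\V\cdot n_h$ is replaced by a continuous weight, such as $\V\cdot n$ with the exact normal. The limit density then carries the factor $\sum_i|F_i(n)|$, which is not constant in the table above.

Second, one may use the variational normal derivative, as is done on fitted meshes in \cite{GZ}. For the planar $\mathbb P_1$ half-space solution with $n=(1,1)/\sqrt2$, the nodal fluxes alternate between $\sqrt2$ and $0$. Inverting the boundary mass matrix gives the values $2\sqrt2$ and $-\sqrt2$, whose linear interpolant has mean square $2$ instead of $1$. This is a half-space computation only, and we do not prove a limit theorem for this variant.
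\end{remark}

\subsection{Neumann cases}
\begin{theorem}\label{thm:Neumann}
Consider the Neumann condition with $\mathbb P_1$ elements and $d=2$. If $0<|n_i|\le|n_j|$, where $\{i,j\}=\{1,2\}$, then
\[
|F_i(n,p)|\le\tfrac12|p|^2|n_i| ,
\]
with equality when $|n_1|=|n_2|$. Consequently, under \eqref{A}, the boundary formula for a simple eigenvalue is consistent if and only if $u$ is constant on each component of $\Gamma$.
\end{theorem}
\begin{proof}
Let $|p|=1$, $a=|n_i|$ and $b=|n_j|$. We construct the half-space solution from its discrete harmonic conjugate. Put $k(t)=1_{\{t\le a\}}+1_{\{t\le b\}}$ and
\[
Tg(t)=1_{\{t>0\}}\,\frac{g(t+a)+g(t-a)+g(t+b)+g(t-b)}{4+k(t)} .
\]
The map $T$ preserves order, and it preserves the class of nonnegative nondecreasing functions. With $G$ from \eqref{G} and $g_0(t)=(t-1)_+$, we have $TG\le G$ and $Tg_0\ge g_0$. Hence $T^mG$ decreases to a nondecreasing function $H$ with
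\[
g_0\le H\le G,\qquad LH=kH\ \text{ on }(0,\infty).
\]
Lemma \ref{lem:rellich} applies to $H$.

Give each pixel $z\in\Z^2$ the value $H(z\cdot\nu+t)$. If $z\in Z(\nu,t)$, then $k(z\cdot\nu+t)$ is the number of its boundary edges. The stiffness form is a sum, over horizontal and vertical edges, of products of increments. The weight is $\omega=1$ on interior edges and $\omega=\frac12$ on boundary edges. Prescribe the increment
\[
\omega^{-1}\big(H_{\rm left}-H_{\rm right}\big)
\]
along each such oriented edge. The sum of the increments around a pixel of $Z(\nu,t)$ is $kH-LH=0$. Since $D$ is simply connected, they are the increments of a function $U'\in V(Z(\nu,t))$. At each node the weighted outgoing increments telescope to zero, so $U'$ is harmonic. By \eqref{diff}, $\nabla U'$ differs from a unit tangent vector by at most $C/(1+|y\cdot\nu|)$. Lemma \ref{lem:cell} gives $\nabla U'=\pm\nabla U^t$. On a boundary edge of $K_0$ the increment is $\pm2H(t)$, and therefore
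\[
|F_i(n,p)|=4\int_0^aH(t)^2\dd t .
\]

We now evaluate \eqref{rellich} for $H$, with the multiplier $H(t+a)-H(t-a)$. The half-line $t\le0$ contributes $\int_0^aH(t)[H(t)+H(t+b-a)]\dd t$. The two terms of $k$ contribute $\int_0^aH(t)H(t+a)\dd t$ and $\int_{b-a}^bH(t)H(t+a)\dd t$. Thus
\[
a=\int_0^a\Big\{H(t)\big[H(t)+H(t+a)\big]+H(t+b-a)\big[H(t)+H(t+b)\big]\Big\}\dd t .
\]
On $(0,a]$ the equation for $H$ reads $H(t+a)+H(t+b)=6H(t)$. Also $H(t+b-a)\ge H(t)$. It follows that $a\ge8\int_0^aH^2\dd t=2|F_i(n,p)|$, with equality if $a=b$.

By Theorem \ref{thm:boundary}, consistency means that $F(n,\nabla_\Gamma u)=|\nabla_\Gamma u|^2n$ on $\Gamma$. By \eqref{A}, $n_1n_2\ne0$ almost everywhere. The bound just proved shows that this identity holds if and only if $\nabla_\Gamma u=0$ on $\Gamma$.
\end{proof}

\begin{remark}
The Neumann test on the disk in \cite{ZH} uses a radial eigenfunction, which is constant on the boundary. Repeating that test on pixel meshes would not reveal the inconsistency.
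\end{remark}

\section{Conclusions}
On voxel meshes the choice between the volume formula and the boundary formula affects the limit as well as the rate. For $C^3$ domains satisfying \eqref{A}, we have identified the limit of the boundary formula for $\mathbb P_1$ and $\mathbb Q_1$ elements. It is wrong for every simple Dirichlet eigenvalue. For planar $\mathbb P_1$ elements it is also wrong for every simple Neumann eigenvalue whose eigenfunction varies along the boundary. The volume formula is consistent, and so is the corrected formula \eqref{corr} for $\mathbb P_1$ elements with the Dirichlet condition. We do not claim that their error bound $O(h^{1/2})$ is optimal, and we have not evaluated the Neumann limit for $\mathbb Q_1$ elements or in three dimensions.

\appendix
\section{Proof of Lemma \ref{lem:decay}}
We begin with a Caccioppoli inequality. Let $r\ge1$ and let $v\in V(Z)$ be harmonic in $K_{4r}$. Choose $0\le\eta\le1$, equal to $1$ on $K_r$, supported in the interior of $K_{4r}$, with $|\nabla\eta|\le C/r$. On a cube $Q$ of $D$, let $\eta_Q$ be the value of $\eta$ at the centre. Equivalence of norms on $Q$ gives
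\[
\|\nabla(I(\eta^2v)-\eta_Q^2v)\|_{L^2(Q)}\le C(\eta_Qr^{-1}+r^{-2})\|v\|_{L^2(Q)},\qquad\|\nabla v\|_{L^2(Q)}\le C\|v\|_{L^2(Q)} .
\]
Inserting these bounds in $a(v,I(\eta^2v))=0$ and using Young's inequality, we obtain
\begin{equation}\label{cacc}
E(v,r)\le Cr^{-2}\int_{D\cap K_{4r}}v^2\dd y .
\end{equation}

We claim that there are $\theta\in(0,1/40)$ and $R_0$ such that
\begin{equation}\label{step}
E(w,\theta R)\le\theta^{d-1/2}E(w,R)
\end{equation}
whenever $Z$ is flat, $R\ge R_0$ and $w$ is harmonic in $K_R$. Iteration of \eqref{step} proves the lemma for $r\ge R_0$. The remaining radii are covered by enlarging $C$.

Fix $\theta$, and suppose that \eqref{step} fails for sequences $Z_k$, $\nu_k$, $w_k$ and $R_k\to\infty$. We may assume that $\nu_k\to\nu$, that $e_*$ is fixed, and that $E(w_k,R_k)=R_k^d$. Put $W_k(y)=w_k(R_ky)/R_k$ on $D_k=D(Z_k)/R_k$. Let $B_s$ be the ball of radius $s$ about $0$, and let $B^+=B_{1/2}\cap\{y\cdot\nu>0\}$. In the Neumann case, subtract constants so that $W_k$ has mean zero on a fixed ball compactly contained in $B^+$. In the Dirichlet case the zero extensions are bounded in $H^1(B_{1/2})$. Along a subsequence, $W_k\to W$ weakly in $H^1_{\rm loc}(B^+)$ and strongly in $L^2_{\rm loc}(B^+)$. Moreover
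\[
1_{D_k}\nabla W_k\rightharpoonup1_{B^+}\nabla W\ \text{ in }L^2(B_{1/2}),\qquad\int_{B^+}|\nabla W|^2\dd y\le1 .
\]

For $y\in D_k\cap B_{1/4}$, the segment $y+se_*$, $0\le s\le1/8$, lies in $\overline{D_k}\cap B_{3/8}$. For large $k$, its part with $s\ge1/16$ lies in a fixed compact subset of $B^+$. Integration along these segments gives
\[
\limsup_{k\to\infty}\int_{D_k\cap B_{1/4}\cap\{y\cdot\nu<\delta\}}W_k^2\dd y\le C\delta\qquad(\delta>0).
\]
Hence $1_{D_k}W_k\to1_{B^+}W$ strongly in $L^2(B_{1/4})$.

Take $\varphi\in C_c^\infty(B^+)$ in the Dirichlet case and $\varphi\in C_c^\infty(B_{1/2})$ in the Neumann case. Its interpolants on the rescaled meshes are admissible test functions, and their gradients converge uniformly. Therefore $\int_{B^+}\nabla W\cdot\nabla\varphi\dd y=0$. In the Dirichlet case $W$ also has zero trace on the plane $y\cdot\nu=0$, since the zero extensions converge weakly in $H^1(B_{1/2})$. Odd or even reflection makes $W$ harmonic in $B_{1/2}$. Thus $|W(y)-c|\le C|y|$ in $B_{1/4}$, where $c=W(0)$, and $c=0$ in the Dirichlet case.

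Finally, apply \eqref{cacc} to $w_k-R_kc\in V(Z_k)$ with $r=\theta R_k$. For large $k$ we have $K_{4r}/R_k\subset B_{8\theta}\subset B_{1/4}$, so
\[
\theta^{d-1/2}\le\limsup_{k\to\infty}R_k^{-d}E(w_k,\theta R_k)\le C\theta^{-2}\int_{B^+\cap B_{8\theta}}(W-c)^2\dd y\le C_1\theta^d ,
\]
with $C_1$ independent of $\theta$. This is impossible if $C_1\theta^{1/2}<1$, and \eqref{step} follows for such $\theta$. \qed

\end{document}
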